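# Cut-Set Bounds for Networks with Independent Channels and No Predetermined Order of Operation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study memoryless networks built from independent multi-terminal channels with finite alphabets. Fong showed that the classical cut-set bound remains valid when the channels are operated in a predetermined order within each time slot, so that some edges incur zero delay. We remove the predetermined order. A code need only be *consistent*, meaning that the equations linking its inputs and outputs have a unique solution however the channels respond. This admits data-dependent orders, as well as certain loops that no order can resolve.

We prove that the probability of correct decoding of consistent codes decays exponentially at every rate tuple outside the cut-set bound. The exponent is explicit, and it is exact for multicast over independent point-to-point channels. We also show that, under vanishing error probability, a predetermined order never enlarges the unit-delay capacity region, whereas a data-dependent order can. On one four-node multicast network, the capacity is 132 bits per slot with a predetermined order, strictly between 132 and 135 with a data-dependent order in each slot, and equal to the cut-set value 135 with consistent codes.

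## I. Introduction

This paper concerns slotted communication over networks, possibly with cycles, in which a node can react to a channel output during the slot that produces it. The classical cut-set bound [2, Ch. 18] assumes that every reaction takes one slot, and it can fail without that assumption [3].

Fong [1] identified a setting in which the bound survives. The network consists of $\alpha$ independent multi-terminal channels, operated one after another in every slot according to a permutation chosen in advance. An edge of an earlier channel may then incur zero delay on an edge of a later one. The main theorem of [1] states that every multicast rate tuple achievable with vanishing error probability in this model lies in the classical cut-set region $\mathcal R_{\rm out}$.

The proof in [1] expands a mutual information along the predetermined order. We show that neither the order nor the vanishing error probability is needed.

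### A. Two Motivating Examples

Both examples use independent copies of an erasure broadcast channel. A strong receiver always sees the transmitted symbol. A weak receiver sees it with probability $2/3$ and sees an erasure otherwise. The transmitter and the strong receiver learn at once whether an erasure occurred. With a predetermined order, each symbol that the strong receiver gives up buys $2/3$ of a symbol for the weak receiver.

*1) An order chosen by the transmitter:* The transmitter has two copies of the channel and a symbol $v$ for the weak receiver. It picks either copy and sends a uniform symbol $a$. If $a$ is not erased, it sends $a\oplus v$ on the other copy. Otherwise it sends a fresh uniform symbol there. The choice of the first copy does not affect the distribution of the weak receiver's outputs, but it does affect that of the strong receiver's outputs. The choice can therefore carry additional information at no cost.

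*2) A loop without contradictions:* The transmitter has three copies, indexed cyclically, and symbols satisfying $a_1\oplus a_2\oplus a_3=v$. On copy $h$ it sends $v$ if copy $h+1$ is not erased and copy $h+2$ is erased. Otherwise it sends $a_h$.

Each input depends on the other two outputs, so this is a deadlock loop in the sense of [1]. Nevertheless, the rule has exactly one solution, even if the erasures are allowed to depend on the inputs. The strong receiver recovers $a_1$ and $a_2$, and so gives up one symbol. The weak receiver recovers $v$ with probability $20/27>2/3$.

### B. Codes without a Channel Operation Sequence

We compare four nested classes of codes:

- *Unit-delay codes* form the classical model.
- *Fixed-order codes* are those of [1].
- *Adaptive-order codes* let the order within a slot depend on the data, as in the first example.
- *Consistent codes* are required only to have a unique solution under every possible response of the channels, as in the second example.

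Their capacity regions are denoted by $\mathcal C^{\mathbf 1}$, $\mathcal C^{\rm fix}$, $\mathcal C^{\rm ad}$ and $\mathcal C^{\rm con}$. We do not claim that every consistent code can be built physically. That class isolates the property on which the cut-set bound rests.

### C. Main Contribution and Related Work

The main theorem of [1] is the inclusion $\mathcal C^{\rm fix}\subseteq\mathcal R_{\rm out}$. For independent finite-alphabet channels and arbitrary destination sets, we prove
$$\mathcal C^{\mathbf 1}=\mathcal C^{\rm fix}\subseteq\mathcal C^{\rm ad}\subseteq\mathcal C^{\rm con}\subseteq\mathcal R_{\rm out}.\tag{1}$$

- Theorem 1 proves the last inclusion for every error probability below one, through an exponential bound that holds at every blocklength.
- Theorem 2 shows that the exponent is exact for multicast networks of independent point-to-point discrete memoryless channels (DMCs).
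- Theorem 3 proves the equality in (1). This extends network equivalence to zero-delay edges, as proposed at the end of [1].
- Theorem 4 gives a multicast network in which the first two inclusions are strict and the last is an equality. Hence Theorem 1 cannot be obtained by converting codes into unit-delay codes of the same rate.

For unit-delay codes, Fong and Tan [4], [5] proved that the cut-set bound holds as an exponential strong converse, and Kosut and Kliewer [6] gave another proof. The exact exponent was left open in [5, Remark 5]. Our change of measure on joint types follows [5] and [7]. The additional step is to show, without any time order, that a cut blocked by the new measure carries no information.

Effros [8] proved that adding delays to a unit-delay network of independent channels leaves its capacity region unchanged. Equality with the zero-delay region was known for special classes with tight cut-set bounds [1], [9]. Theorem 3 is the zero-delay counterpart of Effros's result. Its short proof uses a standard form of pipelining (cf. [10]).

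Our notion of consistency is that of a *process function*, due to Baumeler and Wolf [11], [12]. Its equivalent forms in Proposition 1 are known [12]–[14], and we include a short proof. The switching rule in the second example is the Lugano process, found by Araújo and Feix and studied in [11]. Communication through quantum processes without definite causal order is considered in [15], and channel divergence bounds under such processes, with applications to communication, in [16]. We are not aware of an earlier network cut-set bound for adaptive-order or consistent codes, or of the separations in Theorem 4.

### D. Paper Outline

Section II fixes notation. Section III defines the model and states Theorem 1, which is proved in Section IV. Section V determines the exponent for independent DMCs. Section VI treats fixed-order codes, and Section VII separates the code classes. Section VIII lists open questions.

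## II. Notation

Logarithms are to base 2. We write $[m]=\{1,\dots,m\}$ and $(a)_+=\max\{a,0\}$, and $\oplus$ denotes bitwise addition. Random variables are in upper case and their values in lower case. A subscript on $H$ or $I$ indicates the underlying distribution. For a joint distribution $s(x,y)$ and a channel $q(y|x)$, let
$$D(s\|q)=\sum_{x,y}s(x,y)\log\frac{s(y|x)}{q(y|x)}.$$
The joint type of a pair of sequences is the empirical distribution of their pairs of symbols.

## III. Networks Consisting of Independent Channels

Let $\mathcal I=[N]$ be the set of nodes. Node $i$ holds a message $W_i$, uniform on $[M_i]$, which is wanted by the nodes in $\mathcal D_i\subseteq\mathcal I$. The messages are independent. If $\mathcal D_i=\emptyset$, we take $M_i=1$ and the rate $R_i=0$. The *multicast demand* $(\mathcal V,\mathcal D)$ of [1] is the case where $\mathcal D_i=\mathcal D$ for $i\in\mathcal V$ and $\mathcal D_i=\emptyset$ otherwise.

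**Definition 1.** A *network with independent channels* consists of $\alpha$ channels $q_h(y_h|x_h)$, $h\in[\alpha]$, where $x_h=(x_{h,i})_{i\in\mathcal I}\in\mathcal X_h$ and $y_h=(y_{h,i})_{i\in\mathcal I}\in\mathcal Y_h$. Node $i$ supplies $x_{h,i}$ and receives $y_{h,i}$. The sets $\mathcal X_h$ and $\mathcal Y_h$ are products of finite alphabets, one for each node, and singleton alphabets are allowed. For $T\subseteq\mathcal I$, the subtuples belonging to $T$ are $x_{h,T}$ and $y_{h,T}$.

In [1], channel $h$ is attached to a set $\Omega_h$ of edges. That model fits Definition 1 when $x_{h,i}$ collects the inputs of the edges of $\Omega_h$ leaving $i$, and $y_{h,i}$ collects the outputs of those entering $i$. Conversely, a network of Definition 1 can be written in the edge notation by adding one idle node $o_h$ per channel. Edge $(i,o_h)$ has input $x_{h,i}$ and trivial output, while edge $(o_h,i)$ has trivial input and output $y_{h,i}$.

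A *use* is a pair $u=(h,k)\in[\alpha]\times[n]$, which stands for channel $h$ in slot $k$. We write $q_u=q_h$. An *output history* is a tuple $\mathbf y=(y_u)_u$, and $\mathbf y_T$ is the part of it received by the nodes in $T$.

**Definition 2.** An $(n,M_{\mathcal I})$-code consists of encoders
$$x_{u,i}=f_{u,i}(w_i,\mathbf y_{\{i\}})$$
for all uses $u$ and nodes $i$, and decoders $\hat w_{i,j}=g_{i,j}(w_j,\mathbf y_{\{j\}})$ for all $i$ and all $j\in\mathcal D_i$. These functions are defined for all values of their arguments. We write $x_u(w,\mathbf y)$ for the resulting input to use $u$.

Each node thus acts only on its own message and outputs. Restrictions on timing are imposed separately.

**Definition 3.** A code is:

1. *unit-delay* if the inputs in each slot depend only on $w$ and the outputs of earlier slots;
2. *fixed-order* if, for some permutation $\pi$ of $[\alpha]$, the input to use $(\pi(j),k)$ depends only on $w$, the outputs of earlier slots, and the outputs of the uses $(\pi(1),k),\dots,(\pi(j-1),k)$;
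3. *adaptive-order* if a scheduler can list the uses one at a time, finishing each slot before starting the next, so that both the identity of the next use and its input are functions of $w$ and the outputs of the uses already listed;
4. *consistent* if, for every $w$ and all $\mathbf y\ne\mathbf y'$, some use $u$ satisfies
$$x_u(w,\mathbf y)=x_u(w,\mathbf y')\quad\text{and}\quad y_u\ne y'_u.\tag{2}$$

The fixed-order codes are the $(\boldsymbol\pi,B,n,M_{\mathcal I})$-codes of [1, Def. 6], with $B$ ranging over the feasible delay profiles. In an adaptive-order code, the nodes are not told the order. Each of the first two classes is clearly contained in the next.

**Proposition 1.** *Every adaptive-order code is consistent. Moreover, the following are equivalent.*

*(i) The code is consistent.*

*(ii) For every $w$ and all maps $\varphi_{(h,k)}:\mathcal X_h\to\mathcal Y_h$, exactly one $\mathbf y$ satisfies*
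$$y_u=\varphi_u(x_u(w,\mathbf y))\quad\text{for all }u.\tag{3}$$

*(iii) For every $w$ and all channels $\tilde q_{(h,k)}$ from $\mathcal X_h$ to $\mathcal Y_h$,*
$$\sum_{\mathbf y}\prod_u\tilde q_u(y_u|x_u(w,\mathbf y))=1.\tag{4}$$

*Proof.* Run the scheduler of an adaptive-order code on $\mathbf y$ and on $\mathbf y'$. The two lists agree up to and including the first use at which the outputs differ. That use satisfies (2).

Assume (i). By (2), the system (3) has at most one solution. Choose the maps $\varphi_u$ independently and uniformly. Each history is then a solution with probability $\prod_h|\mathcal Y_h|^{-n}$, so the expected number of solutions is one. Hence every choice of maps has exactly one solution, which is (ii).

Assume (ii). Choose independent random maps such that $\varphi_u(x)$ has distribution $\tilde q_u(\cdot|x)$. The left side of (4) is the expected number of solutions, which gives (iii).

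Finally, suppose that (2) fails at every use for some $w$ and $\mathbf y\ne\mathbf y'$. Then there are maps for which both histories solve (3). Viewed as channels, these maps make the left side of (4) at least two. Thus (iii) implies (i). ∎

**Example 1.** For $z\in\{0,1\}^3$, let $\lambda_h(z)=1$ if $(z_{h+1},z_{h+2})=(0,1)$, and let $\lambda_h(z)=0$ otherwise, with indices modulo 3. This is the switching rule of Section I-A2. At most one of the three values $\lambda_h(z)$ equals one. We claim that
$$z\ne z'\ \Longrightarrow\ z_h\ne z'_h\text{ and }\lambda_h(z)=\lambda_h(z')\text{ for some }h.\tag{5}$$

- If $z$ and $z'$ differ only at $h$, that index works, because $\lambda_h$ does not depend on $z_h$.
- Suppose they differ exactly at $h$ and $h+1$. If $z_{h+2}=0$, then $\lambda_h$ vanishes on both. If $z_{h+2}=1$, then $\lambda_{h+1}$ vanishes on both.
- If they differ everywhere, then $\lambda_h(z)\ne\lambda_h(z')$ for at most two indices, and a remaining index works. ∎

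**Definition 4.** A consistent code induces the distribution
$$p(w,\mathbf y)=\frac1{\prod_iM_i}\prod_uq_u(y_u|x_u(w,\mathbf y)).\tag{6}$$
Let $P_{\rm c}$ be the probability that $\hat W_{i,j}=W_i$ for all $i$ and all $j\in\mathcal D_i$.

A tuple $R\in\mathbb R_+^N$ is *$\varepsilon$-achievable* in a class if that class contains a sequence of $(n,M_{\mathcal I})$-codes with $\liminf_n\frac1n\log M_i\ge R_i$ for all $i$ and $\liminf_nP_{\rm c}\ge1-\varepsilon$. The sets of such tuples for the four classes are $\mathcal C^{\mathbf 1}_\varepsilon$, $\mathcal C^{\rm fix}_\varepsilon$, $\mathcal C^{\rm ad}_\varepsilon$ and $\mathcal C^{\rm con}_\varepsilon$. We omit the subscript when $\varepsilon=0$.

These regions are closed, by a diagonal argument. For fixed-order codes, (6) is the distribution specified in [1, Def. 7]. In general, (6) is obtained by drawing random maps with $\varphi_u(x)\sim q_u(\cdot|x)$, independently of each other and of the messages, and then solving (3).

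Let $s=(s_1,\dots,s_\alpha)$ range over tuples in which $s_h$ is a distribution on $\mathcal X_h\times\mathcal Y_h$. For $T\subseteq\mathcal I$, define
$$R(T)=\sum_{i\in T:\,\mathcal D_i\not\subseteq T}R_i,\qquad I_T(s)=\sum_{h=1}^\alpha I_{s_h}(X_{h,T};Y_{h,T^c}|X_{h,T^c}),\qquad D(s)=\sum_{h=1}^\alpha D(s_h\|q_h).$$
The cut-set region and its exponent are
$$\mathcal R_{\rm out}=\bigcup_{s:\,D(s)=0}\{R:\ R(T)\le I_T(s)\text{ for all }T\subseteq\mathcal I\},\tag{7}$$
$$E(R)=\min_s\Big\{D(s)+\max_{T\subseteq\mathcal I}\big[R(T)-I_T(s)\big]\Big\}.\tag{8}$$
The maximum is nonnegative because $T=\emptyset$ is allowed. The minimum is attained because the objective is lower semicontinuous on a compact set. We can now state our main result.

**Theorem 1.** *Consider a finite-alphabet network with independent channels and arbitrary destination sets, and let $\kappa=\sum_h|\mathcal X_h||\mathcal Y_h|$. Every consistent $(n,M_{\mathcal I})$-code with rates $R_i=\frac1n\log M_i$ satisfies*
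$$P_{\rm c}\le(n+1)^\kappa\,2^{-nE(R)}.\tag{9}$$
*Furthermore, $E(R)>0$ if and only if $R\notin\mathcal R_{\rm out}$. Consequently,*
$$\mathcal C^{\rm con}_\varepsilon\subseteq\mathcal R_{\rm out}\quad\text{for every }\varepsilon\in[0,1).$$

**Remark 1.** The condition $D(s)=0$ says that $s_h(x,y)=s_h(x)q_h(y|x)$ for every $h$. Under the product of the $s_h$, the sum $I_T(s)$ is the usual conditional mutual information across the cut. For a multicast demand, (7) is therefore the region in [1, Thm. 1]. That theorem is the special case of fixed-order codes and $\varepsilon=0$.

**Remark 2.** It would not suffice to require a unique solution for the actual channels only. Take a noiseless binary channel from node 1 to node 2, and noiseless $\mathbb Z_m$-valued channels from node 2 to node 1 and from node 2 to itself. Node 2 forwards the output $z$ of its self-loop to node 1. Node 1 answers 1 if $z=W_1$ and 0 otherwise. Node 2 feeds its self-loop with $z$ if the answer is 1 and with $z+1$ otherwise.

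The only solution has $z=W_1$, so $\log m$ bits cross a one-bit cut in one slot. This is a familiar device from the literature on closed timelike curves. The code is not consistent.

Theorem 1 also limits what can be gained from dependence among the channels.

**Corollary 1.** *Suppose that $Y_h=\psi_h(X_h,Z_h)$. Let the finite-valued noise vector $Z=(Z_1,\dots,Z_\alpha)$ be i.i.d. over slots and independent of the messages, but allow its components to be dependent. Put $\delta=\sum_hH(Z_h)-H(Z)$, and let $E$ be the exponent of the network whose noises are independent with the same marginals. Then every tuple that is $\varepsilon$-achievable with consistent codes for some $\varepsilon<1$ satisfies $E(R)\le\delta$.*

Here the outputs are defined by solving (3) for each noise realization.

**Remark 3.** The two-relay network with correlated noises in [1, Sec. I-A] has noises $U$, $V$ and $U\oplus V$, so $\delta=1$. With independent noises, the output at node 4 is independent of the inputs. Hence $I_T(s)\le D(s)$ for $T=\{1,2,3\}$, and $E(R)\ge R_1$. Corollary 1 gives $R_1\le1$, which is the rate achieved in [1]. The corollary is thus tight in a case where the classical bound, zero, fails.

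## IV. Proof of Theorem 1

Fix a consistent code with rates $R_i=\frac1n\log M_i$. Let $\mathcal A$ be the set of pairs $(w,\mathbf y)$ on which all decoders are correct. This set does not depend on the channel laws.

### A. Using Consistency to Block a Cut

**Lemma 1.** *Let $T\subseteq\mathcal I$. Replace each $q_h$ by a channel of the form*
$$\tilde q_h(y_h|x_h)=q'_h(y_{h,T^c}|x_{h,T^c})\,q''_h(y_{h,T}|x_h,y_{h,T^c}),\tag{10}$$
*where $q'_h$ and $q''_h$ are conditional distributions. Let $\tilde p$ be the resulting distribution (6). Then $\tilde p(\mathcal A)\le2^{-nR(T)}$.*

*Proof.* Fix $w$ and a value $\mathbf b$ of $\mathbf y_{T^c}$. Apply (4) to the channels
$$\mathbb 1\{y_{u,T^c}=b_u\}\;q''_u(y_{u,T}|x_u,b_u),$$
which may differ from use to use. This gives
$$\sum_{\mathbf y:\ \mathbf y_{T^c}=\mathbf b}\ \prod_uq''_u\big(y_{u,T}\,\big|\,x_u(w,\mathbf y),b_u\big)=1.\tag{11}$$

By Definition 2, the inputs $x_{u,T^c}$ are functions of $(w_{T^c},\mathbf b)$. The factors $q'_u$ are therefore constant over the histories in (11), and
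$$\tilde p(\mathbf Y_{T^c}=\mathbf b\mid W=w)=\prod_uq'_u\big(b_u\,\big|\,x_{u,T^c}(w_{T^c},\mathbf b)\big).$$
The right side does not involve $w_T$. Hence $W_T$ is independent of $(W_{T^c},\mathbf Y_{T^c})$ under $\tilde p$.

On $\mathcal A$, the tuple $(W_i:i\in T,\ \mathcal D_i\not\subseteq T)$ equals a fixed function of $(W_{T^c},\mathbf Y_{T^c})$. This tuple is uniform on $2^{nR(T)}$ values, so the equality has probability $2^{-nR(T)}$. ∎

### B. Using Joint Types to Change the Measure

Let $\mathcal A_s$ consist of the pairs $(w,\mathbf y)\in\mathcal A$ for which, for every $h$, the $n$ inputs and outputs of channel $h$ have joint type $s_h$. At most $(n+1)^\kappa$ of these sets are nonempty. If $D(s)=\infty$, then $p(\mathcal A_s)=0$.

Fix $s$ with $D(s)<\infty$, and fix $T$. In (10), choose
$$q'_h=s_h(y_{h,T^c}|x_{h,T^c}),\qquad q''_h=s_h(y_{h,T}|x_h,y_{h,T^c}),$$
with arbitrary distributions where the conditioning value has probability zero. Put $H(s)=\sum_hH_{s_h}(Y_h|X_h)$. Every pair in $\mathcal A_s$ satisfies
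$$-\frac1n\log\prod_uq_u(y_u|x_u)=H(s)+D(s)$$
and
$$\begin{aligned}-\frac1n\log\prod_u\tilde q_u(y_u|x_u)&=\sum_h\Big(H_{s_h}(Y_{h,T^c}|X_{h,T^c})+H_{s_h}(Y_{h,T}|X_h,Y_{h,T^c})\Big)\\&=H(s)+I_T(s).\end{aligned}$$
The ratio $p/\tilde p$ is thus constant on $\mathcal A_s$, and Lemma 1 yields
$$p(\mathcal A_s)=2^{-n(D(s)-I_T(s))}\,\tilde p(\mathcal A_s)\le2^{-n(D(s)+R(T)-I_T(s))}.$$
Choosing the best $T$ for this $s$ gives $p(\mathcal A_s)\le2^{-nE(R)}$. Summing over $s$ proves (9).

### C. Passing from the Exponent to the Rate Region

Both terms in (8) are nonnegative, and the minimum is attained. Therefore $E(R)=0$ exactly when some $s$ has $D(s)=0$ and $R(T)\le I_T(s)$ for all $T$. This is the condition $R\in\mathcal R_{\rm out}$.

By (8), $E$ is nondecreasing in each coordinate, and $|E(R)-E(R')|\le\sum_i|R_i-R'_i|$. Let $R\notin\mathcal R_{\rm out}$. Along any sequence of consistent codes with $\liminf_n\frac1n\log M_i\ge R_i$ for all $i$, the exponent in (9) is eventually at least $E(R)/2>0$. Hence $P_{\rm c}\to0$, which completes the proof of Theorem 1. ∎

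### D. Using the Exponent to Handle Dependent Noises

We now prove Corollary 1. Whether decoding succeeds is a function of the messages and the noises. Let $P_{\rm c}$ and $P_{\rm c}^{\rm ind}$ be its probabilities under dependent and independent noises.

Fix $\eta>0$. By the law of large numbers, the likelihood ratio of the two noise laws over $n$ slots exceeds $2^{n(\delta+\eta)}$ with probability $o(1)$ under the dependent law. For codes whose limiting rates are at least $R$, (9) gives
$$P_{\rm c}\le o(1)+2^{n(\delta+\eta)}P_{\rm c}^{\rm ind}\le o(1)+2^{-n(E(R)-\delta-\eta-o(1))}.$$
If $E(R)>\delta$, a small enough $\eta$ forces $P_{\rm c}\to0$. ∎

## V. Multicast Networks Consisting of Independent DMCs

In this section each channel has one transmitting node and one receiving node. Channel $h$ *crosses* $T$ if its transmitter is in $T$ and its receiver is not. Then
$$I_T(s)=\sum_{h\text{ crossing }T}I_{s_h}(X_h;Y_h).$$
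For a given class of codes, let $P^*_{\rm c}(n,R)$ be the largest $P_{\rm c}$ among codes of length $n$ with $M_i=\lceil2^{nR_i}\rceil$.

**Theorem 2.** *Consider a network of independent point-to-point DMCs, possibly with cycles, under a multicast demand $(\mathcal V,\mathcal D)$. For every rate tuple $R$ and each of the four classes in Definition 3,*
$$\lim_{n\to\infty}-\frac1n\log P^*_{\rm c}(n,R)=E(R).$$

**Remark 4.** The capacity region found in [1, Thm. 2] is the zero set of $E$. Theorem 2 also gives the exact decay rate outside that region, and shows that it does not depend on the code class.

### A. Achievability

It suffices to construct unit-delay codes. We use the theorem of Dueck and Körner [17]. For a DMC $q$ and a rate $c\ge0$, the best average probability of correct decoding with length $\ell$ and $\lceil2^{\ell c}\rceil$ codewords is $2^{-\ell(E_q(c)+o(1))}$, where
$$E_q(c)=\min_s\{D(s\|q)+(c-I_s(X;Y))_+\}.$$
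Below capacity, this statement follows from the channel coding theorem.

Let $s$ attain (8), and define
$$c_h=I_{s_h}(X_h;Y_h),\qquad\bar c=\sum_hc_h,\qquad G=\max_T[R(T)-I_T(s)].$$
Thus $E(R)=D(s)+G$. Fix $\eta>0$ and an integer $B>N$. We use $B$ blocks of $\ell=\lfloor n/B\rfloor$ slots and ignore any remaining slots. The nodes share randomness, which will be removed at the end.

*Step 1: Turning channels into pipes.* For large $n$, channel $h$ has a code of length $\ell$ with $L_h=\lceil2^{\ell c_h}\rceil$ codewords and average success probability
$$\theta_h\ge2^{-\ell(D(s_h\|q_h)+\eta)}.$$
To send an index in $\mathbb Z_{L_h}$, the transmitter adds a fresh shared uniform offset and encodes the sum. The receiver decodes and subtracts the offset. Whatever the indices and the past, the deliveries in a block succeed independently with probabilities $\theta_h$. All $\alpha B$ deliveries therefore succeed with probability
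$$\prod_h\theta_h^B\ge2^{-n(D(s)+\alpha\eta)}.\tag{12}$$
We call the execution in which all deliveries succeed the *ideal run*.

*Step 2: Coding over the pipes.* We use random network coding, with an analysis in the style of [18], [19]. The state of a node consists of its message and all indices it has received. The index sent on channel $h$ in block $b$ is $F_{h,b}$ applied to the transmitter's state after block $b-1$. The $F_{h,b}$ are independent, uniformly random functions.

Fix $d\in\mathcal D$ and two message tuples $w\ne w'$ that differ exactly on a set $S$. If $d\in S$, node $d$ distinguishes them by its own message. Suppose that $d\notin S$, and put
$$\mu=\Big(\sum_{i\in S}R_i-G\Big)_+.$$
Every $T$ with $S\subseteq T$ and $d\notin T$ satisfies $R(T)\ge\sum_{i\in S}R_i$. Hence $\mu\le I_T(s)\le\bar c$ for all such $T$.

Let $T_b$ be the set of nodes whose states after block $b$ differ in the two ideal runs. Then $S=T_0\subseteq T_1\subseteq\dots\subseteq T_B$. There are at most $(B+1)^N$ such chains, and each has at least $B-N$ indices $b$ with $T_b=T_{b-1}$.

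Condition on the functions of the blocks before $b$, and suppose that $T_{b-1}=T$. The event $T_b=T$ requires $F_{h,b}$ to agree at two distinct arguments for every $h$ crossing $T$. Its probability is at most $2^{-\ell I_T(s)}$. Since $\ell(B-N)\ge n-nN/B-B$, we obtain
$$\begin{aligned}\Pr\{d\notin T_B\}&\le(B+1)^N2^{-\ell(B-N)\mu}\\&\le(B+1)^N\,2^{-n\sum_{i\in S}R_i+nG+(nN/B+B)\bar c}.\end{aligned}\tag{13}$$

*Step 3: Making all destinations guess together.* Independent guesses would make each destination pay separately for the missing information. Instead, the destinations share a random list $\mathcal L$ that contains each message tuple independently with probability
$$\rho=2^{-n(G+(N\bar c+1)/B)}.$$
A destination outputs the member of $\mathcal L$ whose ideal run matches its final state, if there is exactly one.

Condition on $W=w$ and $w\in\mathcal L$. The number of tuples that differ from $w$ exactly on $S$ is $\prod_{i\in S}(M_i-1)\le2^{n\sum_{i\in S}R_i}$. We sum (13) over $d$, $S$ and $w'$, with a factor $\rho$ for the event $w'\in\mathcal L$. The probability that some destination finds a second candidate in the ideal run is then at most
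$$N2^N(B+1)^N\,2^{B\bar c-n/B},$$
which is below $1/2$ for large $n$.

The probability in (12) is the same for every value of $W$, $\mathcal L$ and the functions $F_{h,b}$. Hence the average success probability is at least
$$\frac\rho2\,2^{-n(D(s)+\alpha\eta)}=\frac12\,2^{-n(E(R)+\alpha\eta+(N\bar c+1)/B)}.$$
Some value of the shared randomness does at least as well, and it defines a deterministic unit-delay code. Letting $n\to\infty$, then $B\to\infty$ and $\eta\to0$, proves achievability.

### B. Converse

Codes in all four classes are consistent, and their rates are at least $R_i$. By (9) and the monotonicity of $E$, we have $P^*_{\rm c}(n,R)\le(n+1)^\kappa2^{-nE(R)}$. ∎

## VI. Networks with a Fixed Channel Operation Sequence

We return to general multi-terminal channels. For the codes of [1], the outer bound $\mathcal R_{\rm out}$ can be replaced by the unit-delay capacity region itself.

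**Theorem 3.** *For every network of Definition 1 and arbitrary destination sets, the vanishing-error capacity regions satisfy $\mathcal C^{\rm fix}=\mathcal C^{\mathbf 1}$.*

*Proof.* Only $\mathcal C^{\rm fix}\subseteq\mathcal C^{\mathbf 1}$ requires proof. Take a fixed-order $(n,M_{\mathcal I})$-code, and relabel the channels so that $\pi$ is the identity. Run $\alpha$ copies of it, indexed by $j\in\{0,\dots,\alpha-1\}$, on independent messages. Execute use $(h,k)$ of copy $j$ on channel $h$ in slot
$$t(j,h,k)=\alpha(k-1)+h+j.$$

For fixed $h$, the map $(j,k)\mapsto t(j,h,k)$ is injective, so no channel is needed twice in one slot. For fixed $j$, the slot $t(j,h,k)$ increases strictly in the lexicographic order of $(k,h)$, so every input depends only on outputs of earlier slots. Idle channels receive fixed inputs. The result is a unit-delay code of length $\alpha n+\alpha-1$ with message sizes $M_i^\alpha$.

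The copies occupy disjoint sets of uses. Since the channels are independent and memoryless, the copies are independent and each has the original distribution. The new success probability is therefore $P_{\rm c}^\alpha$.

For a target length $n'$, take $n=\lfloor(n'-\alpha+1)/\alpha\rfloor$. The limiting rates are preserved, and $P_{\rm c}\to1$ implies $P_{\rm c}^\alpha\to1$. ∎

**Remark 5.** By the network equivalence theorem [20], replacing an independent point-to-point DMC of positive capacity by a noiseless pipe of the same capacity does not change $\mathcal C^{\mathbf 1}$. Two DMCs of equal positive capacity are thus interchangeable in $\mathcal C^{\mathbf 1}$. By Theorem 3, they are also interchangeable in the zero-delay model of [1].

## VII. A Multicast Network with Independent Erasure Broadcast Channels

### A. Network Model

There are four nodes. Node 1 is the only source, node 2 is a helper, and nodes 3 and 4 are the destinations. Let $m=110$.

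Channels 1, 2 and 3 are identical. Node 2 supplies $X_h\in\{0,1\}^m$, and the channel draws an erasure indicator $Z_h\in\{0,1\}$ with $\Pr\{Z_h=0\}=2/3$.

- Node 2 receives $Z_h$.
- Node 3 receives $(X_h,Z_h)$.
- Node 4 receives $X_h$ if $Z_h=0$, and an erasure symbol otherwise.

On channel 4, node 1 supplies $X_4\in\{0,1\}^{135}$. The channel draws independent uniform keys $K,K'\in\{0,1\}^{135}$.

- Node 2 receives $(K,K')$.
- Node 3 receives $X_4\oplus K$.
- Node 4 receives $X_4\oplus K'$.

All other alphabets are singletons. The helper must therefore forward a different key to each destination. We identify a rate tuple with the rate of node 1.

**Theorem 4.** *For this network,*
$$\mathcal C^{\mathbf 1}=\mathcal C^{\rm fix}=[0,132],\qquad\mathcal C^{\rm ad}=[0,r^*],\qquad\mathcal C^{\rm con}=\mathcal R_{\rm out}=[0,135],$$
*where $132<r^*\le132+\log6<135$.*

**Remark 6.** On this network, Theorem 3 gives a strictly smaller region than [1, Thm. 1]. Theorem 1 covers strictly more achievable rates than [1, Thm. 1], and its outer bound is attained.

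### B. Achievability

Call $(r,r')$ *deliverable* in a class if node 2 can send independent uniform messages at these rates to nodes 3 and 4 over channels 1–3, with vanishing error probability. Deliverable pairs can be combined by time sharing.

If $(r,r)$ is deliverable and $0<r\le135$, then the multicast rate $r$ is achievable. To see this, take $L+1$ blocks of $\ell$ slots and a small $\eta>0$. In each of the first $L$ blocks, node 1 places $\lfloor\ell(r-\eta)\rfloor$ message bits in fixed positions of its input. In the following block, node 2 delivers the corresponding bits of the two keys. Now let $\ell\to\infty$, then $L\to\infty$ and $\eta\to0$.

*1) Unit delay.* Serving one destination at a time makes $(3m,0)$ and $(0,2m)$ deliverable. Using the first pair for a fraction $2/5$ of the time gives $(6m/5,6m/5)=(132,132)$.

*2) Adaptive order.* Let $V,A,A'$ be uniform on $\{0,1\}^m$ and let $S$ be uniform on $\{1,2\}$, all independent. Node 2 first sends $A$ on channel $S$. On channel $3-S$, it sends $A\oplus V$ if $Z_S=0$, and $A'$ otherwise.

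This defines a memoryless broadcast channel with input $(V,\Theta)$, where $\Theta=(S,A,A')$. Its outputs are $Y$ at node 3 and $Y'$ at node 4, and $Y'$ is a function of $Y$. By superposition coding [2, Ch. 5], the pair $(I(\Theta;Y|V),I(V;Y'))$ is deliverable.

If neither symbol is erased, node 4 learns $V$. If exactly one is erased, it sees a uniform symbol independent of $V$. Hence $I(V;Y')=4m/9$.

Next, $I(\Theta;Y|V)=H(X_1,X_2|Z_1,Z_2,V)$. This conditional entropy is $m$ when there is no erasure and $2m$ when there are two. When there is exactly one, $X_1$ is uniform and independent of $\Delta=X_1\oplus X_2\oplus V$. In that case the distribution of $\Delta$ is the equal mixture of the point mass at zero and the uniform distribution. By strict concavity, its entropy exceeds $m/2$. Therefore
$$I(\Theta;Y|V)>\frac49\,m+\frac19\cdot2m+\frac49\cdot\frac{3m}2=\frac{4m}3.$$

Devoting channel 3 to node 4 shows that $(4m/3+\gamma,\,10m/9)$ is deliverable for some $\gamma>0$. Using this pair for a fraction $9/10$ of the time and $(0,2m)$ otherwise gives
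$$\Big(\frac{6m}5+\frac{9\gamma}{10},\ \frac{6m}5\Big).$$
A slightly smaller fraction makes both coordinates exceed $6m/5=132$. Thus $r^*>132$.

*3) Consistent codes.* In each slot, node 2 holds symbols $a_1,a_2$ for node 3 and a symbol $v$ for node 4. It sets $a_3=a_1\oplus a_2\oplus v$. With $\lambda_h$ as in Example 1 and $Z=(Z_1,Z_2,Z_3)$, it sends
$$X_h=\begin{cases}v&\text{if }\lambda_h(Z)=1,\\a_h&\text{if }\lambda_h(Z)=0.\end{cases}$$

At most one symbol is replaced by $v$, and node 3 knows which. It therefore sees three of the four symbols $a_1,a_2,a_3,v$ and recovers the fourth.

If there is no erasure, nothing is replaced and node 4 computes $v=X_1\oplus X_2\oplus X_3$. If only channel $h+2$ is erased, node 4 sees $X_h=v$. Node 4 thus obtains $v$ through a memoryless erasure channel with success probability
$$\Big(\frac23\Big)^3+3\Big(\frac23\Big)^2\frac13=\frac{20}{27}.$$
This makes $(2m,20m/27)$ deliverable. Using this pair for a fraction $27/44$ of the time and $(0,2m)$ otherwise gives $(135,\,50+85)=(135,135)$.

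It remains to check that the complete multicast code is consistent. Fix $w$ and two distinct output histories, and consider the first slot in which they differ. The symbols that node 2 holds in this slot depend only on earlier slots, so they agree in the two histories.

If the slot does not use the switching rule, or if node 2 receives the same erasure indicators in both histories, then all inputs in the slot agree. Any use with differing outputs then satisfies (2). Otherwise, (5) supplies a use that satisfies (2). Hence $135\in\mathcal C^{\rm con}$.

### C. Converse

The cut $T=\{1\}$ gives $\mathcal R_{\rm out}\subseteq[0,135]$. Together with Theorem 1 and the last construction, this proves $\mathcal C^{\rm con}=\mathcal R_{\rm out}=[0,135]$.

For the remaining bounds, we adapt the feedback converse for physically degraded broadcast channels [21] and account for the entropy of the order. Fix an adaptive-order code of length $n$ whose message $W$ has $M$ values. Let $\mathbf K,\mathbf K'$ be the key sequences. Let $\mathbf Y,\mathbf Y'$ be the outputs of channels 1–3 at nodes 3 and 4.

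Node 2 observes only keys and erasure indicators, so $(\mathbf K,\mathbf K',\mathbf Y,\mathbf Y')$ is independent of $W$. Node 1 observes nothing, so its input sequence $\mathbf X_4$ is a function of $W$. Fano's inequality at node 3 gives
$$P_{\rm c}\log M-1\le I(W;\mathbf X_4\oplus\mathbf K\mid\mathbf Y)\le135n-H(\mathbf K|\mathbf Y)=I(\mathbf K;\mathbf Y).\tag{14}$$
The same argument at node 4 gives
$$P_{\rm c}\log M-1\le I(\mathbf K';\mathbf Y').\tag{15}$$

Number the $3n$ uses of channels 1–3 in the order in which they are scheduled. For the $t$-th of them, let $J_t$ be the channel index, $X_{(t)}$ the input, $Z_{(t)}$ the erasure indicator, and $Y_{(t)},Y'_{(t)}$ the outputs. Put $\mathbf J=(J_1,\dots,J_{3n})$. Each slot contributes a permutation of three channels, so $H(\mathbf J)\le n\log6$. For a fixed-order code, $H(\mathbf J)=0$. Define
$$U_t=(\mathbf K',J_1,\dots,J_t,Y_{(1)},\dots,Y_{(t-1)}),\qquad\Lambda=\sum_{t=1}^{3n}H(X_{(t)}|U_t),\qquad\beta=H(Z_1).$$

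The pair $(U_t,X_{(t)})$ is a function of $W$, the keys and $Z_{(1)},\dots,Z_{(t-1)}$. The scheduler selects a use whose erasure indicator it has not yet seen, so $Z_{(t)}$ is independent of these variables. Therefore
$$H(Y_{(t)}|U_t)=\beta+H(X_{(t)}|U_t),\qquad H(Y'_{(t)}|U_t)=\beta+\tfrac23H(X_{(t)}|U_t).$$

Given $\mathbf J$, the outputs in scheduled order and in their original order determine each other. Also, $Y'_{(t)}$ is a function of $Y_{(t)}$. Applying the chain rule alternately to channel indices and outputs gives
$$H(\mathbf Y|\mathbf K')\le H(\mathbf J,\mathbf Y|\mathbf K')\le H(\mathbf J)+3n\beta+\Lambda,\tag{16}$$
$$H(\mathbf Y'|\mathbf K')\ge H(\mathbf J,\mathbf Y'|\mathbf K')-H(\mathbf J)\ge3n\beta+\tfrac23\Lambda-H(\mathbf J).\tag{17}$$

Given both key sequences, $\mathbf Y$ and the erasure indicators determine each other, so $H(\mathbf Y|\mathbf K,\mathbf K')=3n\beta$. Each output at node 4 has entropy at most $\beta+2m/3$, so $H(\mathbf Y')\le3n\beta+2mn$. Since $\mathbf K$ and $\mathbf K'$ are independent, (16) and (17) imply
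$$I(\mathbf K;\mathbf Y)\le I(\mathbf K;\mathbf Y|\mathbf K')\le\Lambda+H(\mathbf J),$$
$$I(\mathbf K';\mathbf Y')\le2mn-\tfrac23\Lambda+H(\mathbf J).$$

Averaging these bounds with weights $2/5$ and $3/5$ cancels $\Lambda$. By (14) and (15),
$$P_{\rm c}\log M-1\le\frac65\,mn+H(\mathbf J)=132n+H(\mathbf J).$$
Hence achievable rates are at most $132$ for fixed-order codes and at most $132+\log6$ for adaptive-order codes. This proves Theorem 4. ∎

## VIII. Concluding Remarks

For independent finite-alphabet channels, the cut-set bound needs only two properties of a code: each node acts on its own observations, and the code is consistent. Under these conditions the bound holds with an explicit exponent, which is exact for multicast over independent DMCs. A predetermined order adds nothing to the vanishing-error capacity region. A data-dependent order can enlarge it, and a consistent loop can enlarge it further.

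Several questions remain. Interleaving changes the success probability from $P_{\rm c}$ to $P_{\rm c}^\alpha$, so our proof does not decide whether $\mathcal C^{\rm fix}_\varepsilon=\mathcal C^{\mathbf 1}_\varepsilon$ for $\varepsilon>0$. The gain in Theorem 4 is small, and we do not know whether the ratio between the consistent and unit-delay capacities can be arbitrarily large. Finally, the proof of Theorem 1 uses finite alphabets, so the Gaussian networks of [1] would need a separate argument.
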